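# Lift-and-project closures of factorized quadratic programs

Claude

*Autonomous unpublished manuscript*

### When a Cholesky factor suffices and how many squares are needed

**Abstract** Writing a convex quadratic as a sum of squares of linear forms makes it separable. Kılınç, Linderoth and Luedtke observed that doing so with a Cholesky factor can greatly strengthen lift-and-project cuts. We ask how this strength depends on the factorization, for problems with $n$ continuous variables that are switched on and off by binary variables. We characterize the factorizations with $n$ squares whose rank one closure always dominates a given perspective relaxation. Under a diagonal dominance condition, every Cholesky factor qualifies. The opposite happens for almost all large matrices with eigenvalues in $[1,2]$. On a simple cardinality-constrained problem, every factorization with at most $1.01n$ squares closes only an $O(1/n)$ fraction of the integrality gap, while one with $2n$ squares closes at least half. For the same matrices, and cardinality-constrained problems with sign-free variables and large bounds, we also determine the tradeoff between squares and any fixed number $r$ of rounds of cuts. On an explicit family of objectives, a constant-factor bound becomes possible at a sharp threshold of $(1+1/r)n$ squares.

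**Keywords** Lift-and-project cuts · Extended formulations · Cholesky factorization · Perspective relaxation

**Mathematics Subject Classification** 90C11 · 90C20 · 90C57

## 1 Introduction

This paper concerns convex quadratic programs with indicator variables,

$$
v^*=\min\{x^TQx+c^Tx+f^Tz \mid (x,z)\in P,\ z\in\{0,1\}^n\}. \tag{MIQP}
$$

Here $Q$ is positive definite, and $P\subseteq\mathbb R^n\times[0,1]^n$ is a polytope on which $z_i=0$ implies $x_i=0$. A *factorization* of $Q$ is a matrix $L\in\mathbb R^{n\times N}$ with $LL^T=Q$. It yields a separable formulation with $N$ squares, whose continuous relaxation is

$$
R_L=\{(x,z,t)\mid (x,z)\in P,\ (L^Tx)_l^2\le t_l,\ l=1,\dots,N\}.
$$

In the objective, $x^TQx$ is replaced by $\sum_l t_l$.

Separable formulations are known to improve polyhedral outer approximations [9,15]. Kılınç, Linderoth and Luedtke [10] found that they also improve lift-and-project cuts. On their portfolio instances, rank one cuts closed 0.0% of the gap within the time limit in the original formulation, and 97.5% when $L$ was a Cholesky factor. This is surprising, because a Cholesky factor is computed with no regard for the indicator variables. It is also only one of many factorizations, all of which give the same continuous bound. We therefore ask why it works, whether some factorization with about $n$ squares always works, and if not, how many squares are needed.

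The closest earlier results show that added variables can strengthen disjunctive cuts. Modaresi, Kılınç and Vielma [12] demonstrate this for conic quadratic sets. Bodur, Dash and Günlük [3] construct, from an inner description of the relaxation, an extended LP formulation of any 0–1 mixed-integer set whose split closure is integral. A separate line of work decomposes $Q$ deliberately. The perspective relaxation extracts a diagonal matrix [5,7], which can be chosen by semidefinite programming [6,18], and stronger relaxations extract rank one or $2\times2$ pieces [1,8]. We know of no earlier guarantee for the closure of a Cholesky formulation, and of no limit that applies to all factorizations of a given size.

Our first contribution is an exact criterion. If $L$ has $n$ columns, its rank one closure always dominates the perspective relaxation with diagonal $D$ if and only if $|L^{-1}|D^{1/2}$ has spectral norm at most one. Every Cholesky factor passes this test when $Q-D$ is diagonally dominant.

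Our main contribution shows that this success is exceptional. For almost every large matrix with eigenvalues in $[1,\kappa]$, where $1<\kappa\le2$ is fixed, we give a problem with buy-in thresholds and a cardinality constraint on which every factorization with at most $1.01n$ squares closes an $O(1/n)$ fraction of the gap. This includes factorizations chosen with full knowledge of the instance.

For the same kind of matrix we then consider $r$ rounds of cuts, with $r$ fixed, sign-free variables and large bounds. Each square beyond the first $n$ lets the cuts act on $r$ more variables, and asymptotically no factorization does better. On an explicit family of instances, the best factorization with $n+m$ squares closes a fraction $rm/n$ of the gap, for $m\le n/r$, up to a factor $\kappa$ and a small additive error.

Sect. 2 reviews the relaxations that we compare. Sect. 3 treats factorizations with $n$ squares. Sect. 4 proves the negative result for one round, and Sect. 5 establishes the tradeoff between squares and rounds. Sect. 6 concludes.

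*Notation* We write $e$ for the vector of ones, $e_i$ for a unit vector and $e_G$ for the indicator vector of a set $G$. Absolute values, squares of vectors, the product $\circ$ and the relation $\le$ are taken entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Objectives may include a constant term.

## 2 Background

### 2.1 Lift-and-project closures

The lift-and-project closure of a convex set $S$ of points $(x,z,t)$ with $0\le z\le e$ is

$$
\mathcal C(S)=\bigcap_{i=1}^n\operatorname{conv}\{(x,z,t)\in S\mid z_i\in\{0,1\}\}.
$$

Let $v_r(L)$ be the infimum of $e^Tt+c^Tx+f^Tz$ over the $r$-fold closure $\mathcal C^r(R_L)$. The continuous bound $v_0$ does not depend on $L$, and $v_1(L)$ is the bound that the procedure of [10] approximates. The *fraction of the gap closed* is $(v_r(L)-v_0)/(v^*-v_0)$. By sequential convexification [2,14],

$$
\mathcal C^r(S)\subseteq\operatorname{conv}\{(x,z,t)\in S\mid z_i\in\{0,1\}\ \forall i\in G\}\qquad\text{if }|G|\le r. \tag{1}
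$$

### 2.2 The perspective relaxation

For a diagonal matrix $D$ with $0\preceq D\preceq Q$, the perspective bound is the value of the convex program

$$
v_{\rm PR}(D)=\min_{(x,z)\in P}\ x^TQx+\sum_{i=1}^nD_{ii}\,x_i^2\Big(\frac1{z_i}-1\Big)+c^Tx+f^Tz,
$$

where the $i$th summand is zero if $z_i=0$. The following lemma connects it with the closure.

**Lemma 1** *Let $(x,z,t)\in\mathcal C(R_L)$ and $\sigma_l=(t_l-(L^Tx)_l^2)^{1/2}$. If $z_i>0$ and $Lb=e_i$, then*

$$
|x_i|\sqrt{1/z_i-1}\le |b|^T\sigma .
$$

*Proof* We may assume $z_i<1$. The point is a convex combination, with weights $1-z_i$ and $z_i$, of two points of $R_L$ whose $i$th indicators are 0 and 1. Let $x^0$ and $x^1$ be their continuous parts, and let $d=x^1-x^0$. Since $x_i^0=0$, we have $d_i=x_i/z_i$. Averaging the constraints on $t_l$ gives $\sigma_l^2\ge z_i(1-z_i)(L^Td)_l^2$. The claim follows from $d_i=b^TL^Td$. □

Suppose $L=[D^{1/2},L']$, where $L'$ is an $n\times n$ matrix with $L'L'^T=Q-D$. Lemma 1 gives $\sigma_i^2\ge D_{ii}x_i^2(1/z_i-1)$ for each $i\le n$. We recover the familiar fact that

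$$
v_1([D^{1/2},L'])\ge v_{\rm PR}(D). \tag{2}
$$

Thus $2n$ squares always suffice to reach a perspective bound.

## 3 Factorizations with $n$ squares

For an $n\times n$ factorization $L$, define

$$
\rho(L,D)=\big\|\,|L^{-1}|\,D^{1/2}\big\|.
$$

**Theorem 1** *Let $L$ be an $n\times n$ factorization of $Q$, and let $D$ be diagonal with $0\preceq D\preceq Q$. Then $v_1(L)\ge v_{\rm PR}(D)$ for all choices of $P$, $c$ and $f$ in (MIQP) if and only if $\rho(L,D)\le1$.*

*Proof* Write $\rho=\rho(L,D)$. Applying Lemma 1 with $b=L^{-1}e_i$ shows that every point of $\mathcal C(R_L)$ satisfies

$$
\sum_iD_{ii}x_i^2(1/z_i-1)\le\big\|D^{1/2}|L^{-1}|^T\sigma\big\|^2\le\rho^2\,(e^Tt-x^TQx).
$$

This proves sufficiency.

Now let $\rho>1$. By the Perron–Frobenius theorem there is a unit vector $\sigma\ge0$ with $\|D^{1/2}|L^{-1}|^T\sigma\|=\rho$. Set

$$
\bar x=|L^{-1}|^T\sigma,\qquad \bar z=e/2,\qquad \bar t=(L^T\bar x)^2+\sigma^2 .
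$$

Let $s^i\in\{-1,1\}^n$ be a sign vector of $L^{-1}e_i$, and put $d^i=L^{-T}(s^i\circ\sigma)$. Then $d^i_i=\bar x_i$. Take $P=\{(x,z)\mid |x|\le Mz,\ z\le e\}$ with $M$ large. The two points

$$
\big(\bar x\pm d^i,\ \bar z\pm e_i/2,\ (L^T(\bar x\pm d^i))^2\big)
$$

belong to $R_L$, have binary $z_i$, and have midpoint $(\bar x,\bar z,\bar t)$. Hence this midpoint lies in $\mathcal C(R_L)$.

Choose $c$ and $f$ so that the gradient of the convex perspective objective vanishes at $(\bar x,\bar z)$. With $\gamma=\bar x^TQ\bar x+c^T\bar x+f^T\bar z$, we obtain $v_{\rm PR}(D)=\gamma+\rho^2$ and $v_1(L)\le\gamma+1$. □

If $\rho>1$, the theorem applies to $D/\rho^2$. Since $v_{\rm PR}(\theta D)$ is concave in $\theta$, the closure then achieves at least a fraction $\rho^{-2}$ of the improvement $v_{\rm PR}(D)-v_0$.

The *comparison matrix* $\langle Q\rangle$ has diagonal entries $Q_{ii}$ and off-diagonal entries $-|Q_{ij}|$. The condition $D\preceq\langle Q\rangle$ implies $D\preceq Q$, because $x^TQx\ge|x|^T\langle Q\rangle|x|$. It holds whenever $Q-D$ is diagonally dominant with nonnegative diagonal.

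**Theorem 2** *Let $L$ be the Cholesky factor of $Q$ for any ordering of the variables. Then $v_1(L)\ge v_{\rm PR}(D)$ for every diagonal $D$ with $0\preceq D\preceq\langle Q\rangle$.*

*Proof* We show that $\rho(L,D)\le1$. Replacing $Q$ by $Q+\eta I$ and letting $\eta\downarrow0$, we may assume $\langle Q\rangle\succ0$. Let $\tilde L$ be the Cholesky factor of $\langle Q\rangle$ for the same ordering.

Write the leading $i\times i$ block of $Q$ as $\begin{pmatrix}A&q\\ q^T&Q_{ii}\end{pmatrix}$. Row $i$ of $L^{-1}$ is

$$
\frac{(-q^TA^{-1},\,1,\,0,\dots,0)}{\sqrt{Q_{ii}-q^TA^{-1}q}} .
$$

Row $i$ of $\tilde L^{-1}$ has the same form, with $\langle A\rangle$ and $-|q|$ in place of $A$ and $q$. Ostrowski's inequality [13] states that $|A^{-1}|\le\langle A\rangle^{-1}$ when $\langle A\rangle\succ0$. Therefore

$$
|q^TA^{-1}|\le|q|^T\langle A\rangle^{-1},\qquad
Q_{ii}-q^TA^{-1}q\ge Q_{ii}-|q|^T\langle A\rangle^{-1}|q|>0 .
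$$

It follows that $|L^{-1}|\le\tilde L^{-1}$, and so

$$
\rho(L,D)^2\le\|\tilde L^{-1}D^{1/2}\|^2=\|D^{1/2}\langle Q\rangle^{-1}D^{1/2}\|\le1. \qquad\square
$$

One Cholesky formulation thus dominates all of these perspective relaxations at once. If the off-diagonal entries of $Q$ are nonpositive, it dominates the best perspective relaxation, and no semidefinite program has to be solved. Portfolio test matrices are often generated with heavy diagonals [5,6], so Theorem 2 is a plausible explanation of the result in [10]. We have not examined those instances.

*Example 1* Let $H$ be a symmetric Hadamard matrix and let $D=I$. For $Q=I$, the factorizations $I$ and $H/\sqrt n$ give $\rho^2=1$ and $\rho^2=n$, respectively. The choice of factorization therefore matters.

Next let $Q^{-1}=(3I+H/\sqrt n)/4$, so that the eigenvalues of $Q$ are 1 and 2. Every $n\times n$ factorization satisfies $|L^{-1}|^T|L^{-1}|\ge|Q^{-1}|$. Hence $\rho^2\ge e^T|Q^{-1}|e/n\ge\sqrt n/4$, and for $n>16$ no such factorization passes the test of Theorem 1.

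## 4 Typical matrices have no good short factorization

Example 1 leaves two possible remedies. We could adapt the factorization to the instance, or allow somewhat more than $n$ squares. We now show that both fail for most matrices.

Fix $1<\kappa\le2$ and let $\mathcal Q=\{Q\mid I\preceq Q\preceq\kappa I\}$. A statement holds *for typical $Q$* if, for all large $n$, it holds on $\mathcal Q$ outside a subset of relative volume at most $2^{-n^2}$. Constants may depend on $\kappa$ and on other parameters declared fixed, but not on $n$, $Q$ or $L$.

The key lemma limits the number of independent directions that a factorization can produce from vectors of small 1-norm. Its proof is a volume argument in the spirit of Valiant's proof that most matrices are rigid [16]. The dimension count is the one behind Ledermann's bound in factor analysis [11].

We use two standard facts [17, Chap. 4]. A subset of a ball of radius $a$ in a $d$-dimensional normed space has an $\eta$-net of size at most $(1+2a/\eta)^d$. Also, $\|A\|\le2\max\xi^TA\xi'$, where $\xi$ and $\xi'$ range over $1/4$-nets of the unit spheres.

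**Lemma 2** *Fix $\epsilon,\tau\in(0,1)$. There is $\delta>0$ such that the following holds for typical $Q$. Let $L$ be a factorization of $Q$ with $n+m\le2n$ columns, and let $B$ have at most $n$ columns. Suppose that every column of $B$ and of $U=LB$ has 1-norm at most $\delta\sqrt n$. Then fewer than $m+\epsilon n$ singular values of $U$ are at least $\tau$.*

*Proof* Let $\eta\in(0,1/14]$ be chosen later, and set

$$
\delta=\eta\tau/4,\qquad \mu=\delta/\sqrt n,\qquad h=\lceil\epsilon n\rceil .
$$

Suppose that $Q$, $L$ and $B$ violate the conclusion, so that $m+h$ singular values of $U$ are at least $\tau$. Pad $B$ with zero columns until it has $n$ columns. We show that $Q$ is close to one of a small number of matrices.

*Step 1: Rounding.* Round the entries of $B$ independently and without bias to adjacent multiples of $\mu$. Let $\Delta$ be the error matrix. For unit vectors $\xi,\xi'$, Hoeffding's inequality gives

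$$
\Pr(\xi^T\Delta\xi'>2\mu\sqrt n)\le\exp(-8n).
$$

There are at most $9^{3n}<\exp(8n)$ pairs of net points. Hence some rounding $B'$ satisfies $\|B-B'\|\le4\mu\sqrt n=\eta\tau$. In the same way we obtain a rounding $U'$ with $\|U-U'\|\le\eta\tau$.

Each of the integer matrices $B'/\mu$ and $U'/\mu$ has at most $2n^2$ entries, whose absolute values sum to at most $3n^2$. For a given shape there are at most $2^{2n^2}\binom{5n^2}{2n^2}\le2^{7n^2}$ such matrices. Thus at most $2^{15n^2}$ triples $(m,B',U')$ can occur.

*Step 2: The triple determines part of $Q$.* Let the columns of $V$ be $m+h$ leading right singular vectors of $U'$, chosen by a fixed rule. Since $\|L\|\le\sqrt2$, we have $\|LB'-U'\|\le3\eta\tau$. For every unit vector $\xi$,

$$
\|B'V\xi\|\ge\frac{\|LB'V\xi\|}{\sqrt2}\ge\frac{(1-4\eta)\tau}{\sqrt2}\ge\frac\tau2 .
$$

Therefore $S=(V^TB'^TB'V)^{-1/2}$ exists and $\|S\|\le2/\tau$. Put $W=B'VS$ and $Y=U'VS$. Then $W$ has $m+h$ orthonormal columns, $Y$ depends only on the triple, and $\|LW-Y\|\le6\eta$.

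*Step 3: The remainder has deficient rank.* We have

$$
Q=(LW)(LW)^T+L(I-WW^T)L^T .
$$

The last term equals $KK^T$ for a matrix $K$ with $(n+m)-(m+h)=n-h$ columns and $\|K\|\le\sqrt2$. After multiplying $K$ on the right by an orthogonal matrix, we may assume $K_{ij}=0$ for $j>i$.

Matrices of this shape form a space of dimension $d-h(h+1)/2$, where $d=n(n+1)/2$. Those of norm at most $\sqrt2$ have an $\eta$-net of size at most $(3/\eta)^{d-h(h+1)/2}$. If $K'$ is a net point within $\eta$ of $K$, then

$$
\|Q-YY^T-K'K'^T\|\le6\eta(2\sqrt2+6\eta)+2\sqrt2\,\eta\le23\eta .
$$

*Step 4: Volume.* The set $\mathcal Q$ is a spectral norm ball of radius $(\kappa-1)/2$ in the $d$-dimensional space of symmetric matrices. The violating matrices are therefore contained in a set of relative volume at most

$$
2^{15n^2}\Big(\frac3\eta\Big)^{d-h(h+1)/2}\Big(\frac{46\eta}{\kappa-1}\Big)^{d}
\le\Big(2^{15}\cdot\frac{138}{\kappa-1}\cdot\eta^{\epsilon^2/2}\Big)^{n^2}.
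$$

This is at most $2^{-n^2}$ if $\eta$ is small enough in terms of $\kappa$ and $\epsilon$. □

We apply the lemma to a problem with buy-in thresholds, upper bounds and a cardinality constraint. With $k=\lfloor3n/4\rfloor$, consider

$$
\min\{(x-e)^TQ(x-e)\mid z/2\le x\le3z,\ e^Tz\le k,\ z\in\{0,1\}^n\}. \tag{3}
$$

**Theorem 3** *There is a constant $C$ such that the following holds for problem (3) and typical $Q$. Every factorization with at most $1.01n$ columns closes at most a fraction $C/n$ of the gap in one round. Some factorization with $2n$ columns closes at least a fraction $1/\kappa$.*

*Proof* The point $(x,z)=(e,e/2)$ shows that $v_0=0$. A feasible $x$ has at least $n-k$ zero entries, and every binary $x$ with $k$ ones is feasible. Hence $n-k\le v^*\le\kappa(n-k)$. The perspective objective for $D=I$ is at least

$$
\sum_i(x_i^2/z_i-2x_i+1)\ge\sum_i(1-z_i)\ge n-k,
$$

so (2) proves the second claim.

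For the first claim, take $\delta$ from Lemma 2 with $\epsilon=1/100$ and $\tau=1/2$, and let $\beta=1/(\delta\sqrt n)$. Let $E$ be the set of indices $i$ for which

$$
\max\{d_i\mid\|L^Td\|_\infty\le\beta,\ |d_j|\le1/2\ \ \forall j\ne i\}<1 . \tag{4}
$$

For $i\in E$, linear programming duality provides vectors $b^i$ and $\nu^i$ with

$$
Lb^i=e_i-\nu^i,\qquad \nu^i_i=0,\qquad \beta\|b^i\|_1+\tfrac12\|\nu^i\|_1<1 .
$$

Thus $\|b^i\|_1<\delta\sqrt n$ and $\|Lb^i\|_1<3$. For large $n$, Lemma 2 applies to the matrix $U$ with columns $Lb^i$, $i\in E$.

The square submatrix of $U$ with rows in $E$ has trace $|E|$ and squared Frobenius norm at most $5|E|$. Let $s$ be the number of its singular values that are at least $1/2$. Lemma 2 gives $s<n/50$. Since the trace is at most the sum of the singular values,

$$
|E|\le|E|/2+\sqrt{5|E|s}.
$$

Consequently $|E|\le20s<2n/5$.

Let $\bar z_i=1$ for $i\in E$ and $\bar z_i=1/2$ otherwise, and let $\bar t=(L^Te)^2+\beta^2e$. For large $n$ we have $e^T\bar z+1/2\le k$, and $(e,\bar z,\bar t)\in R_L$. This point already satisfies the disjunctions indexed by $E$. For $i\notin E$, there is a vector $d$ feasible in (4) with $d_i=1$. The point is then the midpoint of

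$$
\big(e\pm d,\ \bar z\pm e_i/2,\ \bar t\pm2(L^Te)\circ(L^Td)\big).
$$

In these two points $(x_i,z_i)$ equals $(2,1)$ or $(0,0)$, and every other $x_j$ lies in $[1/2,3/2]$. Since also $\|L^Td\|_\infty\le\beta$, both belong to $R_L$.

Hence $(e,\bar z,\bar t)\in\mathcal C(R_L)$. Its objective value is $N\beta^2\le2/\delta^2$, whereas $v^*\ge n/4$. □

## 5 Trading squares for rounds

We now allow several rounds and determine what each additional square is worth. Throughout this section,

$$
P=\{(x,z)\mid |x|\le Mz,\ z\le e,\ e^Tz\le k\},
$$

where $k\le n$ is a positive integer. This is the usual big-$M$ relaxation of best subset selection.

### 5.1 One square can serve $r$ variables

Let $Q\in\mathcal Q$, and let $G_1,\dots,G_m$ be disjoint nonempty sets of at most $r$ indices each. The matrix $\Pi=\sum_a e_{G_a}e_{G_a}^T/|G_a|$ is an orthogonal projection, so $Q-\Pi\succeq0$. The *grouped factorization* consists of the $m$ columns $e_{G_a}/\sqrt{|G_a|}$, followed by $n$ columns that factorize $Q-\Pi$.

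Every point in its $r$-fold closure satisfies

$$
t_a\ge2e_{G_a}^Tx-|G_a|\,e_{G_a}^Tz,\qquad a=1,\dots,m. \tag{5}
$$

By (1), it suffices to check this when $z$ is binary on $G_a$. If $z$ vanishes on $G_a$, the right-hand side is zero. Otherwise we use

$$
t_a\ge(e_{G_a}^Tx)^2/|G_a|\ge2e_{G_a}^Tx-|G_a|.
$$

Inequality (5) is a linearization of the rank one inequality of Atamtürk and Gómez [1].

### 5.2 No factorization does better

The next theorem says that the closure barely enforces the cardinality constraint outside a set of about $rm$ variables.

**Theorem 4** *Fix an integer $r\ge1$ and $\epsilon\in(0,1)$. There is a constant $C$ such that, for typical $Q$, every factorization $L$ with $n+m$ columns has a set $E$ of at most $rm+\epsilon n$ indices with the following property.*

*Suppose that $k\ge4r$ and $M\ge C(n/k)^{r+1}$. Let $\bar x\in[-1,1]^n$ have at most $k/4$ nonzero entries in $E$. Then $\mathcal C^r(R_L)$ contains a point $(\bar x,\bar z,\bar t)$ with*

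$$
e^T\bar t\le\bar x^TQ\bar x+C(n/k)^r .
$$

*Proof* If $m>n$, let $E$ contain all indices. Every admissible $\bar x$ then extends to an integer feasible point. So assume $m\le n$.

Let $\tau=(3r)^{-r/\epsilon}$, and take $\delta$ from Lemma 2 with parameters $\epsilon/(2r)$ and $\tau$. Put $\delta'=\delta/\sqrt{2r}$. A *witness* for an index $i$ is a vector $u=Lb$ with at most $r$ nonzero entries such that $u_i=1$ and $\|b\|_1\le\delta'\sqrt n$. Every witness satisfies

$$
\|u\|_1\le\sqrt r\,\|u\|\le\sqrt{2r}\,\|b\|_1\le\delta\sqrt n.
$$

Let $E$ be the set of indices that have a witness, and fix one witness for each.

*Step 1: The size of $E$.* We select witnesses by complete pivoting, starting from $J=\emptyset$. While $E\not\subseteq J$, choose among the fixed witnesses a vector $u^a$ and an index $j_a\notin J$ that maximize $|u^a_{j_a}|$. Then add the support of $u^a$ to $J$. Each pivot has absolute value at least one, and the number $q$ of steps satisfies $|E|/r\le q\le n$.

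Let $U=[u^1,\dots,u^q]$. Take its rows $j_1,\dots,j_q$ and divide each by its pivot, obtaining a matrix $U_0$. By the selection rule, $U_0$ is upper triangular with unit diagonal, and all its entries lie in $[-1,1]$. Each column has at most $r$ nonzero entries. Thus $\det U_0=1$ and $\|U_0\|_F^2\le rq$.

Suppose that $s$ singular values of $U_0$ are smaller than $\tau$. Then $s<q$, and the arithmetic–geometric mean inequality gives

$$
1\le\tau^{2s}\Big(\frac{rq}{q-s}\Big)^{q-s}\le\tau^{2s}(3r)^n .
$$

Hence $s\le\epsilon n/(2r)$. Since $\|U\xi\|\ge\|U_0\xi\|$ for all $\xi$, at least $q-s$ singular values of $U$ are at least $\tau$. Lemma 2 yields $q-s<m+\epsilon n/(2r)$. Therefore $|E|\le rq\le rm+\epsilon n$.

*Step 2: Setting variables to zero cheaply.* Let $T=E\cap\operatorname{supp}(\bar x)$ and $\beta=r/(\delta'\sqrt n)$. We claim that for every set $F$ disjoint from $T$ with $|F|\le r$, there is a vector $p^F$ such that

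$$
(\bar x+p^F)_i=0\quad\forall i\in F,\qquad\|L^Tp^F\|_\infty\le\beta . \tag{6}
$$

Let $u=Lb$ be supported in $F$. For $i\in F\setminus E$ we have $|u_i|\le\|b\|_1/(\delta'\sqrt n)$, since otherwise $u/u_i$ would be a witness for $i$. On $F\cap E$ the vector $\bar x$ vanishes. Hence $|\bar x^Tu|\le\beta\|b\|_1$.

Equip $\mathbb R^n$ with the norm $\|u\|_L=\min\{\|b\|_1\mid Lb=u\}$, whose dual norm is $\|L^Tp\|_\infty$. On the vectors supported in $F$, the functional $u\mapsto-\bar x^Tu$ has norm at most $\beta$. A Hahn–Banach extension of it is the required $p^F$.

*Step 3: Surviving $r$ rounds.* We use the usual induction over partial fixings; see, e.g., [4]. Set

$$
\zeta=k/(2n),\qquad\omega=1-\zeta+4/\zeta,\qquad\bar y=L^T\bar x .
$$

A *state* consists of disjoint sets $F_0,F_1$ that avoid $T$ and have total size $j\le r$, together with a vector $p$ such that

$$
(\bar x+p)_i=0\quad\forall i\in F_0,\qquad\|L^Tp\|_\infty\le\beta(2/\zeta)^{|F_1|}.
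$$

To a state we associate the following point. Its continuous part is $x=\bar x+p$. Its vector $z$ equals 0 on $F_0$, 1 on $F_1\cup T$, and $\zeta$ elsewhere. Finally,

$$
t=\bar y^2+2\bar y\circ(L^Tp)+\beta^2(2/\zeta)^{2|F_1|}\omega^{r-j}\,e .
$$

This point lies in $R_L$. Indeed, $t\ge(L^Tx)^2$ because $\omega\ge1$, and $e^Tz\le k/4+r+k/2\le k$. We have $x_i=0$ on $F_0$. For the other indices, $Q\succeq I$ gives

$$
|x_i|\le1+\|L^Tp\|\le1+\sqrt2\,(r/\delta')(4n/k)^r\le M\zeta,
$$

provided that $C$ is large enough.

We show by induction on $\ell$ that the point lies in $\mathcal C^\ell(R_L)$ whenever $j\le r-\ell$. The case $\ell=0$ has just been proved. Let $\ell\ge1$, and consider an index $i$. If $z_i$ is binary, the induction hypothesis applied to the same state suffices. Otherwise define

$$
p^0=p^{F_0\cup\{i\}},\qquad p^1=\frac{p-(1-\zeta)p^0}{\zeta}.
$$

By (6), $(F_0\cup\{i\},F_1,p^0)$ is a state. So is $(F_0,F_1\cup\{i\},p^1)$, since $\bar x+p^1$ vanishes on $F_0$ and

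$$
\|L^Tp^1\|_\infty\le\frac{\beta(2/\zeta)^{|F_1|}+\beta}{\zeta}\le\beta(2/\zeta)^{|F_1|+1}.
$$

The points of these two states have binary $z_i$, and they lie in $\mathcal C^{\ell-1}(R_L)$ by induction. By the definition of $\omega$, their combination with weights $1-\zeta$ and $\zeta$ is the given point. This completes the induction.

The state $(\emptyset,\emptyset,0)$ now provides a point of $\mathcal C^r(R_L)$ with $x=\bar x$ and

$$
e^Tt-\bar x^TQ\bar x=(n+m)\beta^2\omega^r\le2(r/\delta')^2(10n/k)^r. \qquad\square
$$

### 5.3 Consequences for the bounds

Theorem 4 and the grouped factorization give nearly matching estimates of the gap closed.

**Corollary 1** *Fix $r\ge1$ and $\epsilon\in(0,1/2]$. Let $k=\lfloor\epsilon n\rfloor$, let $M$ be a sufficiently large constant, and take the objective $(x-e)^TQ(x-e)$. Let $\Gamma(m)$ be the supremum, over factorizations with $n+m$ columns, of the fraction of the gap closed in $r$ rounds. For typical $Q$ and all integers $0\le m\le n/r$,*

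$$
\frac1\kappa\cdot\frac{rm}n-r\epsilon\ \le\ \Gamma(m)\ \le\ \kappa\cdot\frac{rm}n+10\epsilon .
$$

*Proof* Here $v_0=0$ and $(1-\epsilon)n\le v^*\le\kappa n$. Take a grouped factorization with $m$ groups of size $r$. On its $r$-fold closure, the objective is at least

$$
\sum_{a=1}^m(t_a-2e_{G_a}^Tx+r)+(x-e)^T(Q-\Pi)(x-e).
$$

By (5), this is at least $r(m-k)$, which proves the lower bound.

For an arbitrary factorization, apply Theorem 4 with $\bar x=e-e_E$. For large $n$,

$$
v_r(L)\le\kappa|E|+C(n/k)^r\le\kappa rm+3\epsilon n.
$$

Dividing by $(1-\epsilon)n$ proves the upper bound. □

Both $\epsilon$ and $\kappa-1$ can be arbitrarily small, so the coefficient of $rm/n$ cannot be improved in either direction.

For factorizations with $n$ columns more is true. Keep the same objective, take $k=\lfloor n/2\rfloor$, and apply Theorem 4 with $\epsilon=1/10$ and $\bar x=e$. For typical $Q$ and a large constant $M$, any fixed number of rounds then closes only an $O(1/n)$ fraction of the gap.

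If the bounds are compared with the optimum as ratios, the tradeoff becomes a threshold.

**Corollary 2** *Fix $r\ge1$ and $\epsilon\in(0,1/2)$, and take the objective $x^TQx-2e^Tx$. There is a constant $C'$ such that the following holds for typical $Q$ whenever $k\ge C'n^{1-1/r}$ and $M\ge C'(n/k)^{r+1}$.*

1. *Some factorization with $n+\lceil n/r\rceil$ columns satisfies $v_r(L)/v^*\le\kappa r$.*
2. *Every factorization with at most $n+(1-2\epsilon)n/r$ columns satisfies $v_r(L)/v^*\ge\epsilon n/(4k)$.*

*Proof* Since $Q\succeq I$, we have $v^*\ge-k$. Taking $x=e_G/\kappa$ with $|G|=k$ shows that $v^*\le-k/\kappa$.

For the first claim, partition the indices into $\lceil n/r\rceil$ groups of size at most $r$. Summing (5) over the groups gives $v_r(L)\ge-rk$.

For the second claim, Theorem 4 gives $|E|\le(1-\epsilon)n$. With $\bar x=(e-e_E)/\kappa$ we obtain

$$
v_r(L)\le-\epsilon n/\kappa+C(n/k)^r\le-\epsilon n/4,
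$$

provided that $C'$ is large enough. □

The continuous relaxation satisfies $v_0\ge-n$, and hence $v_0/v^*\le\kappa n/k$. Below the threshold of $(1+1/r)n$ squares, $r$ rounds therefore improve on it by at most a constant factor. When $k=o(n)$, the ratio to the optimum is unbounded below the threshold and bounded at it. For rank one cuts, the $2n$ squares in (2) are thus asymptotically necessary.

## 6 Conclusion

The choice of factorization does not affect the continuous relaxation of (MIQP), but it can decide whether lift-and-project cuts are useful. Under diagonal dominance, any Cholesky factor recovers the perspective bound, and $\rho(L,D)$ is an easily computed test for other matrices. For typical well-conditioned matrices there are simple problems on which no factorization of comparable length works. When the test fails, extracting a diagonal before factorizing restores the guarantee at the price of $n$ more squares.

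Our negative results are asymptotic, and the constants from Lemma 2 are very large. The exact tradeoff is proved only for sign-free variables with large bounds. It is also specific to single-variable disjunctions, since (5) is a rank one split cut for groups of any size. Two questions remain open: what the tradeoff is for general split cuts, and whether explicit matrices can replace the typical ones in Theorem 4.
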